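# Independence and normal fitting: a characterization of the *S*-divergences among smooth integral divergences

Claude

*Autonomous unpublished manuscript*

Suppose that a normal distribution is fitted to a density $g$ by minimizing a divergence of the form $\int d(g,f)$, and that the coordinates are independent under $g$ but not normal. Must the fitted correlations be zero? Consider divergences that satisfy mild smoothness and growth conditions and whose integrand is finite where $g$ vanishes. Among these, we show that the answer is yes exactly for the multiples of the *S*-divergences with exponents $A>0$ and $A+B>0$. No invariance or homogeneity is assumed. If the finiteness condition is replaced by scale equivariance of the fit, one obtains exactly the *S*-divergences with $A+B>0$. For these divergences, every best fit assigns zero covariance to independent blocks of coordinates, in any dimension and without any symmetry. In contrast, the negative exponential disparity, the Jensen–Shannon divergence and the $L_1$ distance can assign a correlation arbitrarily close to one in absolute value to two independent and identically distributed variables.

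*Keywords:* characterization; errors-in-variables model; independence property; minimum divergence estimation; *S*-divergence

## 1. Introduction

Fitting a normal model by minimum divergence is an established way to obtain robust estimates of multivariate location and covariance. Beran [4] and Tamura and Boos [17] developed the method for the Hellinger distance, which belongs to the power divergence (PD) family [7]. Basu *et al.* [3] introduced the density power divergence (DPD) family. Ghosh *et al.* [10] joined the two families in the two-parameter family of *S*-divergences. Up to a constant and a change of parameters, these are alpha-beta divergences in the sense of Cichocki *et al.* [6].

The *S*-divergences were obtained by interpolation, and many other interpolations are possible. Affine equivariance does not single them out, since every disparity has it. Neither does the influence function at the model, which does not even distinguish members with different values of $\lambda$. In this paper we show that a simple statistical requirement does single them out: *variables that are independent should be reported as uncorrelated.*

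The covariance matrix meets this requirement, but robust scatter matrices usually do not when the marginals are skewed. Nordhausen and Tyler [14] explain how this invalidates robust plug-in methods. The standard remedy is to work with pairwise differences of the observations [14,15]. Normal fits by a divergence have also been used to whiten data in independent component analysis [5]. Margossian *et al.* [13] show that when the target has even or elliptical symmetry, a broad class of $f$-divergences recovers its mean or its correlations under suitable conditions. Independence turns out to be far more selective than symmetry.

The closest earlier characterizations concern other families. Shore and Johnson [16] used an axiom of system independence, together with coordinate invariance and further axioms, to argue for the Kullback–Leibler divergence in problems with linear constraints. Uffink [18] showed that their axioms admit the Rényi family, which is equivalent to the PD family. Csiszár [8] obtained the DPD form from transitivity and scale invariance. Amari [2] characterized the PD family geometrically, and Kanamori and Fujisawa [11] characterized affine invariant composite scores. We owe the idea of using independence as an axiom to [16,18]. To our knowledge, no statistical property was previously known to characterize the two-parameter family.

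Our results are the following. The word "regular" refers to the smoothness and growth conditions of Section 2.2, and $A$, $B$ are the exponents of the *S*-divergence.

1. For $A+B>0$, every best fitting normal distribution assigns zero covariance to independent blocks of coordinates. This holds for every density that has a best fit.
2. We list all regular integral divergences that give zero correlation at bivariate product densities near the normal model. They are the multiples of *S*-divergences and one further class, of reverse Kullback–Leibler type.
3. The further class is removed by requiring the integrand to be finite where the true density vanishes. It is reduced to *S*-divergences by requiring scale equivariance. Either requirement thus gives a characterization.
4. For $A,B>0$, every best fit recovers the true line in the errors-in-variables model with normal errors of known variance ratio, for any non-degenerate distribution of the latent covariate.
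5. For several standard robust disparities, suitable independent variables have a fitted correlation arbitrarily close to one in absolute value.

Section 2 sets up the problem. Section 3 treats the *S*-divergences, and Section 4 contains the characterization, which is the main result. Section 5 shows how badly independence can be misrepresented by other divergences, and Section 6 concludes. The proofs are collected in the Appendix.

All densities are taken with respect to Lebesgue measure.

## 2. Integral divergences and the best fitting normal distribution

Let $f_\theta$ denote the $p$-variate normal density with parameter $\theta=(\mu,\Sigma)\in\Theta$, where $\Sigma$ is positive definite. An *integral divergence* is a functional

$$D(g,f)=\int d\big(g(z),f(z)\big)\,dz,$$

where $d:(0,\infty)^2\to[0,\infty)$ and $d(0,t)=\liminf_{s\downarrow0}d(s,t)$. We call $f_\theta$ a *best fit* to $g$ if $D(g,f_\theta)$ is finite and minimal over $\Theta$.

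### 2.1. The *S*-divergence family

For real $A,B$ with $k=A+B>0$, let

$$d_{A,B}(s,t)=\frac{t^k}{A}-\frac{k}{AB}\,s^At^B+\frac{s^k}{B}. \tag{1}$$

The cases $AB=0$ are defined as limits:

$$d_{0,k}(s,t)=t^k\log\frac ts-\frac{t^k-s^k}{k},\qquad d_{k,0}(s,t)=d_{0,k}(t,s).$$

We write $S_{A,B}$ for the corresponding divergence. The family of [10] has $A=1+\lambda(1-\alpha)$ and $k=1+\alpha$ with $\alpha\ge0$. We use the name *S*-divergence for the whole half-plane $A+B>0$, because that is the range which the characterization produces. The PD family is the line $k=1$, and the DPD family is the line $A=1$. Since $d_{A,B}$ is homogeneous, its best fits are affine equivariant.

### 2.2. Regular divergences

We call $D$ *regular* if the following conditions hold.

(R1) $d(s,t)=0$ if and only if $s=t$. For each $s_0>0$, $\liminf d(s,t)>0$ as $(s,t)\to(s_0,0)$.

(R2) The functions $d$, $\partial_td$ and $\partial_t^2d$ are continuous on $(0,\infty)^2$, and $\partial_t^2d>0$ on the diagonal.

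(R3) There are $k_0>0$ and $L\ge0$ such that, on every bounded subset of $(0,\infty)^2$ and for some constant $C$ depending on that subset,

$$d+|t\,\partial_td|+|t^2\partial_t^2d|\le C\,t^{k_0}(s/t+t/s)^L .$$

Every *S*-divergence is regular. So are the negative exponential disparity [12], the symmetric chi-square, the Jensen–Shannon divergence, and all finite sums of regular divergences. The conditions involve no convexity and no homogeneity.

For a normal density $f_0=f_{\theta_0}$, define

$$\mathcal G(f_0,M,\delta)=\big\{\text{densities } g:\ |\log(g/f_0)|\le M,\ \|g-f_0\|_1\le\delta\big\}.$$

**Lemma 2.1.** *Let $D$ be regular, and fix $f_0$ and $M$. There are $\delta>0$ and an open ball $\mathcal B$ centred at $\theta_0$ such that, for every $g\in\mathcal G(f_0,M,\delta)$:*

(a) *on the closure of $\mathcal B$, the function $\theta\mapsto D(g,f_\theta)$ can be differentiated twice under the integral sign and has a positive definite Hessian;*

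(b) *$D(g,f_\theta)>D(g,f_0)$ for all $\theta\notin\mathcal B$.*

*In particular, $g$ has exactly one best fit, and its parameter is the only stationary point in $\mathcal B$.*

### 2.3. Preservation of independence

**Definition 2.2.** *Let $p=2$.*

(i) *$D$ preserves independence if every best fit to every product density $g_1(x)g_2(y)$ has zero correlation.*

(ii) *$D$ preserves independence near the model if, for every uncorrelated normal $f_0$ and every $M$, the same holds for the product densities in $\mathcal G(f_0,M,\delta)$ for some $\delta>0$.*

(iii) *$D$ is scale equivariant if, whenever $N(\mu,\Sigma)$ is a best fit to the density of $Z$ and $c>0$, $N(c\mu,c^2\Sigma)$ is a best fit to the density of $cZ$.*

**Remark 2.1.** If one marginal is symmetric and the best fit is unique, a reflection shows that the fitted correlation is zero for any $D$. A spurious correlation near the model therefore requires both marginals to be perturbed, and a first order influence analysis cannot detect it.

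## 3. The *S*-divergences preserve independence

### 3.1. Independent blocks

**Theorem 3.1.** *Let $A+B>0$, and let $g$ be the density of a random vector made up of mutually independent blocks. Then the covariance matrix of every best fit to $g$ under $S_{A,B}$ is block diagonal.*

Neither symmetry of $g$ nor uniqueness of the best fit is assumed. In the terminology of [14], the fitted matrix has the block independence property wherever it is defined, without symmetrization. The proof extends the familiar tensorization of Hellinger integrals.

The next result gives conditions for existence and transfers the conclusion to estimators.

**Corollary 3.2.** *Let $A,B>0$, and let $g\in L_k$ be as in Theorem 3.1. Suppose that $k=1$, or that $A\ge1$, or that $\inf_\theta S_{A,B}(g,f_\theta)<B^{-1}\int g^k$. Then $g$ has a best fit. If the densities $\hat g_n$ satisfy $\|\hat g_n-g\|_k\to0$, then for all large $n$ they have best fits, whose parameters stay in a compact subset of $\Theta$ and whose off-diagonal blocks tend to zero.*

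In particular, this applies almost surely to the minimum Hellinger distance estimator based on a kernel density estimate with $h_n\to0$ and $nh_n^p\to\infty$. Such estimates are strongly $L_1$-consistent for every $g$ [9].

### 3.2. An errors-in-variables model

Section 5.3 of [10] applies the *S*-divergences to the model

$$X=\xi+e_1,\qquad Y=\beta_0+\beta_1\xi+e_2, \tag{2}$$

where $\xi,e_1,e_2$ are independent and the errors are centred normal with a known variance ratio. After rescaling, both errors have variance $\sigma^2>0$. When $\xi$ is modelled as normal, the fitted line is the major axis of the fitted bivariate normal distribution. Normality of $\xi$ is in fact unnecessary.

**Corollary 3.3.** *Let $A,B>0$, and let $\xi$ in (2) have any non-degenerate distribution. Then every best fit to the density of $(X,Y)$ under $S_{A,B}$ has its mean on the line $y=\beta_0+\beta_1x$, and this line is its unique major axis.*

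## 4. The characterization

We first determine all regular divergences with the local property.

**Theorem 4.1.** *A regular divergence preserves independence near the model if and only if one of the following holds:*

(I) *$d=c\,d_{A,B}$ for some $c>0$, $A\neq0$ and $A+B>0$;*

(II) *for some positive continuous function $w$,*

$$d(s,t)=\int_{\log s}^{\log t}(v-\log s)\,w(v)\,dv. \tag{3}$$

In class (II), the choice $w(v)=ke^{kv}$ gives $d_{0,k}$. Sums of such divergences show that the class also has members outside the *S*-divergence family. All its members have $d(0,t)=\infty$, so they cannot be used when the true density, or its estimate, vanishes on a set of positive measure.

**Theorem 4.2.** *Let $D$ be regular.*

(a) *If $d(0,1)<\infty$, the following are equivalent:*

- *$D$ preserves independence;*
- *$D$ preserves independence near the model;*
- *$d=c\,d_{A,B}$ with $c>0$, $A>0$ and $A+B>0$.*

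(b) *$D$ is scale equivariant and preserves independence if and only if $d=c\,d_{A,B}$ with $c>0$ and $A+B>0$. The same holds with preservation near the model in place of preservation.*

In part (a), affine equivariance is a consequence of the requirement on correlations. The necessity proof of Theorem 4.1 uses only pairs of independent and identically distributed variables.

The two parent families are now identified by the same property.

**Corollary 4.3.** *Up to positive multiples, the regular disparities that preserve independence are exactly the power divergences. The regular Bregman divergences that do so are exactly the density power divergences, with $\alpha>-1$.*

**Remark 4.1.** The proof perturbs each marginal on a set of measure of order $\varepsilon$. The terms of order $\varepsilon^2$ force a certain kernel to have rank at most two, but this is not enough. For example, the divergences with

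$$-t\,\partial_td=t^k\{(s/t)^{A_1}-(s/t)^{A_2}\},\qquad A_1>A_2,\quad A_1A_2\ne0,$$

pass that test. They are excluded by an interaction of the next order, in Step 4 of Section A.4.

## 5. The size of the spurious correlation

Theorem 4.1 says that other divergences produce non-zero correlations, but not how large these can be. We now consider disparities of the form

$$d(s,t)=c_0s+c_1t-\sqrt{st}\;\omega(s/t), \tag{4}$$

where $\omega$ is positive and continuous on $(0,\infty)$ and tends to zero at both ends. A constant $\omega$ would give the Hellinger distance. The class includes the following.

| Divergence | $\omega(r)$ |
|---|---|
| $L_1$ distance | $2\min(r^{1/2},r^{-1/2})$ |
| Symmetric chi-square | $4r^{1/2}/(1+r)$ |
| Negative exponential disparity | $e\,(1-e^{-r})\,r^{-1/2}$ |
| Jensen–Shannon divergence | $\{(1+r)\log(1+r)-r\log r\}\,r^{-1/2}$ |

**Theorem 5.1.** *Let $d$ have the form (4), and let $0<\rho_0<1$. There is a bounded, compactly supported density $g_1$ on $\mathbb R$ such that $g_1(x)g_1(y)$ has a best fit, and every best fit has correlation $\rho$ with $|\rho|>\rho_0$.*

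The densities constructed in the proof are very far from normal, so this is a worst-case statement. At the same densities, every best fit under an *S*-divergence has correlation exactly zero.

## 6. Concluding remarks

The *S*-divergence family was introduced as a bridge between the PD and DPD families. We have shown that, among regular and scale equivariant integral divergences, it is the only family whose normal fit never turns independence into correlation. This gives a structural reason for choosing it when the fitted covariance matrix is used to study dependence.

Our results have two limits. First, for the members of class (II) that are not scale equivariant, we prove preservation of independence only near the model, and we do not know which of them preserve it everywhere. Second, divergences that are non-linear functions of several integrals, such as the $\gamma$-divergence, lie outside the class considered here.

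## Appendix: Proofs

We repeatedly use the following fact.

(F) *If $\theta_n$ leaves every compact subset of $\Theta$, then $f_{\theta_n}\to0$ in measure on bounded sets.*

To see this, argue along subsequences. If the smallest eigenvalue of $\Sigma_n$ tends to zero, then $f_{\theta_n}\to0$ uniformly outside a moving slab of any prescribed width. If it stays bounded below, then the largest eigenvalue or $|\mu_n|$ tends to infinity, and the convergence is locally uniform.

### A.1. Proof of Lemma 2.1

Given $\beta>0$, we have $|\log(f_\theta/f_0)|\le\beta(1+|z|^2)$ for all $\theta$ close enough to $\theta_0$. Let $|\log(g/f_0)|\le M$. By (R3), $d(g,f_\theta)$ and its first two $\theta$-derivatives are then bounded by a fixed polynomial times $f_0^{k_0}e^{(k_0+L)\beta|z|^2}$. This bound is integrable for small $\beta$, which justifies differentiation under the integral.

By dominated convergence along almost everywhere convergent subsequences, $D$ and its Hessian are jointly continuous in $(g,\theta)$, with the $L_1$ topology on these $g$. At $(f_0,\theta_0)$ the Hessian is

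$$\int f_0^2\,\partial_t^2d(f_0,f_0)\,\nabla\log f_{\theta_0}\,(\nabla\log f_{\theta_0})^T,$$

which is positive definite. This gives (a).

Now fix $\mathcal B$, and suppose that (b) fails for every $\delta$. Then there are $g_n\to f_0$ and $\theta_n\notin\mathcal B$ with $D(g_n,f_{\theta_n})\le D(g_n,f_0)\to0$. Along a subsequence, $g_n\to f_0$ almost everywhere. By (F), we may also assume that $f_{\theta_n}$ converges almost everywhere, either to zero or to a normal density other than $f_0$. In both cases, (R1) and Fatou's lemma give $\liminf D(g_n,f_{\theta_n})>0$, a contradiction. ∎

### A.2. Proof of Theorem 3.1

It suffices to treat two blocks, $g(x,y)=g_1(x)g_2(y)$. Write $d=d_{A,B}$. Let a best fit be

$$f(x,y)=f_1(x)\,\phi(y-b_0-Cx),$$

where $f_1$ is normal and $\phi$ is a centred normal density. We must show that $C=0$.

For $t\le s/2$ we have $d(s,t)\ge s^kd(1,1/2)$. Since $S_{A,B}(g,f)<\infty$, it follows that $\int g_2^k<\infty$. If $A\le0$, finiteness also forces $g>0$ almost everywhere.

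Expanding (1) gives the identity

$$d(s_1s_2,t_1t_2)=s_1^At_1^B\,d(s_2,t_2)+t_2^k\,\frac{t_1^k-s_1^At_1^B}{A}+s_2^k\,\frac{s_1^k-s_1^At_1^B}{B}.$$

It extends by continuity to $AB=0$, and to $s_1s_2=0$ when $A>0$. Put $R(b)=S_{A,B}(g_2,\phi(\cdot-b))\in[0,\infty]$. Integrating first in $y$, with $0\cdot\infty=0$, we get

$$S_{A,B}(g,f)=\int\Big\{g_1^A(x)f_1^B(x)\,R(b_0+Cx)+c(x)\Big\}\,dx. \tag{5}$$

Here the integrand is non-negative, and $c(x)$ is finite and does not depend on $(b_0,C)$. In particular, $R$ is finite somewhere. Let $\mathcal M$ be its set of minimizers.

*The set $\mathcal M$ is non-empty and compact.* By Fatou's lemma, $R$ is lower semicontinuous. We examine it as $|b|\to\infty$.

- If $A,B>0$, the integral $\int g_2^A\phi^B(\cdot-b)$ is positive. It tends to zero, being a convolution of functions in the conjugate spaces $L_{k/A}$ and $L_{k/B}$. So the limit of $R$ exceeds all its values.
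- If $B\le0$, then $d(s,t)\to\infty$ as $t\to0$ for $s>0$, and Fatou's lemma gives $R(b)\to\infty$.
- If $A\le0$, then $d(s,t)\to\infty$ as $s\to0$, while $g_2(\cdot+b)\to0$ locally in measure. Again $R(b)\to\infty$.

*The set $\mathcal M$ meets every line in a set of length zero.* If $B\le0$, then $R$ is strictly convex where it is finite, because $\phi^B(y-b)$ for $B<0$ and $-\log\phi(y-b)$ are strictly convex in $b$. So $\mathcal M$ is a single point.

If $B>0$, then

$$R(b)=\text{const}+\int\phi^B(y-b)\,q(y)\,dy,$$

where $q=-kg_2^A/(AB)$ for $A\ne0$ and $q=-\log g_2$ for $A=0$. Since $g_2\in L_k$, the negative part of $q$ contributes a finite amount for every $b$. Take a line through a point of $\mathcal M$. With a suitable linear parameter $\tau$ on it, the last integral equals

$$e^{-\tau^2/2}\int e^{\tau\xi}\,\nu(d\xi)$$

for a finite signed measure $\nu$ on $\mathbb R$. Suppose that $R$ is minimal on a set of $\tau$ of positive measure. By analyticity, the Laplace transform of $\nu$ is then a multiple of $e^{\tau^2/2}$ on an interval, so $\nu$ is a multiple of $N(0,1)$. The positive part of $q$ therefore also contributes a finite amount for every $\tau$, and $R$ is constant on the whole line. This contradicts the compactness of $\mathcal M$.

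Finally, suppose that $C\neq0$. By Fubini's theorem, $b_0+Cx\notin\mathcal M$ for almost every $x$. Replacing $(b_0,C)$ by $(b^*,0)$ with $b^*\in\mathcal M$ then strictly decreases (5), a contradiction. ∎

### A.3. Proofs of Corollaries 3.2 and 3.3

*Proof of Corollary 3.2.* Let $M_\theta=\int f_\theta^k$. Then $\tilde f_\theta=f_\theta^k/M_\theta$ is the $N(\mu,\Sigma/k)$ density. Best fits minimize

$$H_g(\theta)=\frac{M_\theta}{A}-\frac{k}{AB}M_\theta^{B/k}J_g(\theta),\qquad J_g(\theta)=\int\tilde f_\theta^{B/k}g^A .$$

The functions $\tilde f_\theta^{B/k}$ have norm one in $L_{k/B}$. By (F), they tend weakly to zero as $\theta$ leaves compact sets, so $J_g(\theta)\to0$. Also, by Hölder's inequality,

$$\sup_\theta|J_{\hat g_n}-J_g|\le\|\hat g_n^A-g^A\|_{k/A}\to0 .$$

Put $H_\infty=1/A$ if $k=1$, and $H_\infty=0$ otherwise. Since $B/k<1$, for each $\epsilon>0$ both $H_g$ and $H_{\hat g_n}$, for large $n$, exceed $H_\infty-\epsilon$ outside one compact set.

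Each of the three hypotheses gives $\inf H_g<H_\infty$. This is immediate for the first and the third. For $A\ge1$, take $f_\theta=N(0,\sigma^2I)$ and let $t=f_\theta(0)\to0$. Then

$$H_g(\theta)=\frac{t^B}{A}\Big\{k^{-p/2}t^{A-1}-\frac kB\int g^A+o(1)\Big\}<0 .$$

So minimizers exist and lie in a compact set, on which $H_{\hat g_n}\to H_g$ uniformly. Every limit point of minimizers of $H_{\hat g_n}$ minimizes $H_g$, and Theorem 3.1 applies to it. ∎

*Proof of Corollary 3.3.* Use orthonormal coordinates along and across the true line, with the origin on the line. The two coordinates are independent. The second is $N(0,\sigma^2)$. The first has a density $g_1$ which is the convolution of $N(0,\sigma^2)$ with a non-degenerate law, so $(\log g_1)''>-1/\sigma^2$.

By Theorem 3.1, a best fit is a product of densities $f_j=N(\mu_j,\sigma_j^2)$, $j=1,2$. Let $\pi_j$ be the density proportional to $g_j^Af_j^B$, and let $V_j$ be its variance. The estimating equation is $\int(g^Af_\theta^B-f_\theta^k)\nabla\log f_\theta=0$. It says that $\pi_j$ has mean $\mu_j$ and that

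$$\Big(\frac{V_j}{\sigma_j^2}-1\Big)\int g^Af_\theta^B=\Big(\frac1k-1\Big)\int f_\theta^k,\qquad j=1,2 .$$

Put $c_j=A/\sigma^2+B/\sigma_j^2$. The density $\pi_2$ is normal with variance $1/c_2$ and mean $B\mu_2/(\sigma_2^2c_2)$. Hence $\mu_2=0$.

Write $\pi_1=e^{-\Psi}$, so that $\Psi''<c_1$. Since $\pi_1$ is bounded by a multiple of $f_1^B$, integration by parts gives

$$1=\int(x-\mu_1)\{\Psi'(x)-\Psi'(\mu_1)\}\,\pi_1(x)\,dx<c_1V_1 .$$

Therefore $c_1\sigma_1^2>\sigma_1^2/V_1=\sigma_2^2/V_2=c_2\sigma_2^2$, which means that $\sigma_1>\sigma_2$. ∎

### A.4. Proof of Theorem 4.1

Define

$$\psi(s,t)=-t\,\partial_td(s,t),\qquad \Phi(u,v)=\psi(e^{u+v},e^v),\qquad w(v)=e^{2v}\,\partial_t^2d(e^v,e^v)>0 .$$

The estimating equation is $\int\psi(g,f_\theta)\nabla\log f_\theta=0$. Since $d(s,s)=0$, the function $\Phi$ determines $d$. Cases (I) and (II) are equivalent, respectively, to

$$\Phi(u,v)=ck\,e^{kv}\,\frac{e^{Au}-1}{A}\qquad\text{and}\qquad\Phi(u,v)=u\,w(v). \tag{6}$$

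We have $\psi(s,s)=0$. The mean value theorem in $\log t$, with (R2) and (R3), therefore gives

$$\lim_{u\to0}\Phi(u,v)/u=w(v),\qquad|\Phi(u,v)|\le C|u|e^{k_0v}, \tag{7}$$

where the bound holds for $u$ bounded and $v$ bounded above.

**Sufficiency.** Case (I) follows from Theorem 3.1. In case (II), let $g=g_1g_2$ be as in Lemma 2.1, and minimize $D(g,f_\theta)$ subject to $\Sigma_{12}=0$. The minimum is attained in $\mathcal B$, at some $f=f_1f_2$, and four of the five partial derivatives vanish there. The derivative in $\Sigma_{12}$ is a multiple of

$$\iint(x-\mu_1)(y-\mu_2)\,w(\log f)\Big\{\log\frac{g_1}{f_1}(x)+\log\frac{g_2}{f_2}(y)\Big\}\,dx\,dy .$$

Each of the two terms is integrable and odd in one centred variable, so this derivative also vanishes. By Lemma 2.1, $f$ is the best fit.

**Necessity.** Fix $\sigma>0$. Let $f_0=N(0,\sigma^2I_2)$ and $v_0=-\log(2\pi\sigma^2)$. We measure $x$ and $y$ in units of $\sigma$, so that $\log f_0=v_0-(x^2+y^2)/2$.

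*Step 1. The estimating equations.* On $\mathcal Z=\mathbb R\times(0,\infty)$, with points $z=(u,r)$, define the continuous functions

$$m(z)=(e^u-1)e^{-r},\qquad \ell(z)=\int\Phi(u,v_0-r-y^2/2)\,dy,$$

$$\kappa(z)=\int(2r+y^2-2)\,\Phi(u,v_0-r-y^2/2)\,dy,$$

$$N(z,z')=\Phi(u+u',v)-\Phi(u,v)-\Phi(u',v),\quad\text{where } v=v_0-r-r'.$$

They all vanish when $u=0$. Integration by parts in $y$ gives

$$\kappa(u,r)=(2r-2)\,\ell(u,r)+\int_r^\infty\ell(u,r')\,dr'. \tag{8}$$

Let $h$ be a bounded, compactly supported function on $\mathbb R$, and put $g=f_0e^{h(x)+h(y)}$. Let $\eta$ and $\zeta$ be the images of the measures $dx$ and $x\,dx$, restricted to $\{h\ne0\}$, under the map $x\mapsto(h(x),x^2/2)$. We write $\eta(F)$ for $\int F\,d\eta$. Then $g$ is a probability density, with independent and identically distributed coordinates, exactly when

$$\eta(m)=0. \tag{9}$$

The estimating equations at $f_0$ say that $\Phi(h(x)+h(y),\log f_0)$ is orthogonal to $x$, $y$, $x^2-1$, $y^2-1$ and $xy$. Split this function as $\Phi(h(x),\log f_0)+\Phi(h(y),\log f_0)+N$, and use parity and the symmetry between $x$ and $y$. The two scale equations, the two location equations and the correlation equation become, respectively,

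$$\eta(\kappa)+(\eta\otimes\eta)\big((r+r'-1)N\big)=0, \tag{10}$$

$$\zeta(\ell)+(\zeta\otimes\eta)(N)=0, \tag{11}$$

$$(\zeta\otimes\zeta)(N)=0. \tag{12}$$

Suppose that (9)–(11) hold and that $g\in\mathcal G(f_0,M,\delta)$ with $\delta$ small enough. By Lemma 2.1, $f_0$ is then the unique minimizer subject to $\Sigma_{12}=0$. By hypothesis the best fit has $\Sigma_{12}=0$, so it equals $f_0$. Hence, for such $g$, *equations (9)–(11) imply (12)*.

*Step 2. A supply of exact solutions.* By (7), as $u\to0$,

$$\ell(u,r)/u\to Q(r)=\int w(v_0-r-y^2/2)\,dy,$$

and $Q$ is positive and continuous. In particular, $\ell\not\equiv0$.

We claim that no non-trivial combination $c_1m+c_2\kappa$ is non-negative on all of $\mathcal Z$. If one were, divide it by $u$ and let $u\to0$ from both sides. Using (8), we would obtain

$$(2r-2)Q(r)+\int_r^\infty Q=Ce^{-r},\qquad r>0,$$

for some constant $C$. At $r=1$ the left side is positive, and its derivative is $Q(1)>0$. This is impossible for $Ce^{-r}$, which proves the claim.

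Call points $z_1,\dots,z_n$, with $z_i=(u_i,r_i)$, *admissible* if the following hold:

- the $r_i$ are distinct;
- some $\ell(z_i)$ is non-zero;
- the origin is interior to the convex hull of the vectors $(m(z_i),\kappa(z_i))$.

By the claim and continuity, every finite set with distinct $r_i$ extends to an admissible one. For an admissible set there are weights $a_i>0$ with

$$\sum a_im(z_i)=\sum a_i\kappa(z_i)=0. \tag{13}$$

Fix such weights, and take any vector $b$ with

$$\sum b_i\ell(z_i)=0. \tag{14}$$

Put $x_i=\sqrt{2r_i}$. After multiplying $b$ by a small positive constant, we have $|b_i|<a_ix_i$.

For $(a',b')$ near $(a,b)$ and small $\varepsilon>0$, let $h=u_i$ on the two intervals

$$\big[x_i,\ x_i+\tfrac\varepsilon2(a_i'+b_i'/x_i)\big]\quad\text{and}\quad\big[-x_i-\tfrac\varepsilon2(a_i'-b_i'/x_i),\ -x_i\big],$$

for each $i$, and let $h=0$ elsewhere. The left sides of (9)–(11), divided by $\varepsilon$, define a continuous map $F_\varepsilon(a',b')\in\mathbb R^3$. As $\varepsilon\to0$, it converges uniformly near $(a,b)$ to the linear map

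$$\Lambda(a',b')=\Big(\sum a_i'm(z_i),\ \sum a_i'\kappa(z_i),\ \sum b_i'\ell(z_i)\Big).$$

This map is surjective and vanishes at $(a,b)$. Let $\Lambda^-$ be a right inverse. Apply Brouwer's theorem to $\xi\mapsto\xi-F_\varepsilon((a,b)+\Lambda^-\xi)$ on small balls around the origin. It shows that $F_\varepsilon$ has zeros converging to $(a,b)$.

For these zeros, $\log(g/f_0)$ is uniformly bounded and $\|g-f_0\|_1=O(\varepsilon)$. By Step 1, the corresponding measures $\eta_\varepsilon,\zeta_\varepsilon$ satisfy all of (9)–(12) for small $\varepsilon$. They are supported in a fixed compact set, and

$$\eta_\varepsilon/\varepsilon\to\sum a_i\delta_{z_i},\qquad\zeta_\varepsilon/\varepsilon\to\sum b_i\delta_{z_i}\quad\text{weakly}. \tag{15}$$

*Step 3. The kernel $N$ has rank at most two.* Divide (12) by $\varepsilon^2$ and use (15). For any points with distinct $r_i$, it follows that (14) implies $\sum_{i,j} b_ib_jN(z_i,z_j)=0$.

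Fix $z_*$ with $\ell_*=\ell(z_*)\ne0$. By polarization, the bilinear form defined by $N$ vanishes on the pair of measures $\delta_z-\ell(z)\delta_{z_*}/\ell_*$ and $\delta_{z'}-\ell(z')\delta_{z_*}/\ell_*$. Written out, this is

$$N(z,z')=\ell(z)U(z')+U(z)\ell(z'),\qquad U(z)=\frac{N(z,z_*)}{\ell_*}-\frac{N(z_*,z_*)}{2\ell_*^2}\,\ell(z). \tag{16}$$

It holds first when $r,r',r_*$ are distinct, and then everywhere by continuity.

*Step 4. Either $U$ is a multiple of $\ell$, or $\ell$ is a linear combination of $m$ and $\kappa$.* Suppose that neither holds. Then we can choose an admissible set on which $U,\ell$ are linearly independent and $\ell,m,\kappa$ are linearly independent. This is possible because linear independence on a finite set survives small movements of the points.

The positive solutions of (13) form a non-empty open subset of the space of all its solutions. So we may take $a$ with $\sum a_i\ell(z_i)\ne0$. We may also take $b$ satisfying (14) with $\sum b_iU(z_i)\ne0$. By (15), both $\eta_\varepsilon(\ell)$ and $\zeta_\varepsilon(U)$ are non-zero for small $\varepsilon$.

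By (16), the exact equations (12) and (11) read

$$\zeta_\varepsilon(\ell)\,\zeta_\varepsilon(U)=0,\qquad\zeta_\varepsilon(\ell)\{1+\eta_\varepsilon(U)\}+\zeta_\varepsilon(U)\,\eta_\varepsilon(\ell)=0 .$$

The first gives $\zeta_\varepsilon(\ell)=0$. The second then gives $\zeta_\varepsilon(U)\eta_\varepsilon(\ell)=0$, a contradiction.

*Step 5. Solution of the functional equation.* If $N\equiv0$, then $\Phi(\cdot,v)$ is additive and continuous for each $v<v_0$. So $\Phi(u,v)=uw(v)$ there.

Suppose now that $N\not\equiv0$. We use the standard method for equations of Levi-Civita type; see [1]. Let $W$ be the span of the functions $N(\cdot,z')$, $z'\in\mathcal Z$. By (16), $W=\operatorname{span}(\ell,U)$. Since $N$ depends on $r$ and $r'$ only through their sum, $W$ is invariant under the shifts $r\mapsto r+\tau$, $\tau\ge0$. These shifts form a continuous semigroup on a finite-dimensional space, so they act as $e^{\tau G}$ for some linear map $G$. We take the two alternatives of Step 4 in turn.

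If $U$ is a multiple of $\ell$, then $W$ is one-dimensional, and therefore

$$\ell(u,r)=e^{-kr}\ell_0(u) \tag{17}$$

for some function $\ell_0$ and real $k$. By (7), $k>0$.

Next suppose that $\ell=c_1m+c_2\kappa$. With $z_*=(u_*,r_*)$, the semigroup representation gives

$$\ell(u_*,r)=\sum_jq_j(r)e^{-\gamma_jr},\qquad r\ge r_*.$$

The sum is non-empty, the $q_j$ are non-zero polynomials, and the $\gamma_j$ are distinct complex numbers. By (7), they have positive real parts. Substitute this expression and (8) into $\ell=c_1m+c_2\kappa$. Integration from $r$ to $\infty$ preserves the degrees of the $q_j$. So the leading term of $2c_2\,r\,q_1(r)e^{-\gamma_1r}$ cannot be cancelled by any other term, and $c_2=0$. Thus (17) holds again, now with $k=1$ and $\ell_0(u)=c_1(e^u-1)$.

To return from $\ell$ to $\Phi$, use polar coordinates:

$$\int\ell(u,r+x^2/2)\,dx=2\pi\int_r^\infty\Phi(u,v_0-r')\,dr'.$$

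Insert (17) and differentiate in $r$. This gives $\Phi(u,v)=e^{kv}\varphi(u)$ for $v<v_0$, where $\varphi$ is a non-zero multiple of $\ell_0$.

In the second alternative, this is already the first form in (6), with $A=k=1$. In the first alternative, (16) becomes

$$\varphi(u+u')-\varphi(u)-\varphi(u')=c'\varphi(u)\varphi(u'),\qquad c'\ne0 .$$

So $1+c'\varphi$ is continuous, multiplicative and non-constant, and hence equals $e^{Au}$ with $A\ne0$. We again have the first form in (6). In both alternatives, $c>0$ because $w>0$.

We have shown that one of the forms in (6) holds for all $v<v_0$. The form and its constants are determined by the restriction of $\Phi$ to any such half-plane. Letting $\sigma\to0$, so that $v_0\to\infty$, completes the proof. ∎

### A.5. Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* The integrand (3) has $d(0,1)=\infty$, and so does $d_{A,B}$ with $A<0$. Part (a) therefore follows from Theorems 3.1 and 4.1.

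For (b), it remains to show that scale equivariance in case (II) forces $w$ to be exponential. Let $f_0=N(0,I_2)$, and put

$$w_\sigma(x,y)=w\big(-\log(2\pi\sigma^2)-(x^2+y^2)/2\big).$$

The functions $(x^2-1)w_1$ and $(y^2-1)w_1$ vanish at $(1,1)$, so $f_0$ is not in their span. Hence there is a bounded function $h_0$, even in each variable, which is orthogonal to both and satisfies $\int f_0h_0\ne0$.

Fix $\sigma$. Let $h$ be any bounded function that is odd in $x$, even in $y$, and satisfies $\int xw_1h=0$. By the implicit function theorem, $g=f_0\exp(\varepsilon h+\tau_\varepsilon h_0)$ is a density for suitable $\tau_\varepsilon\to0$. All five estimating equations hold at $f_0$, by parity and the choice of $h$ and $h_0$. So $f_0$ is the best fit to $g$ for small $\varepsilon$, by Lemma 2.1.

By equivariance, $N(0,\sigma^2I_2)$ is the best fit to the rescaled density. Its first location equation gives $\int xw_\sigma h=0$. Since $h$ was arbitrary, $w_\sigma$ is proportional to $w_1$.

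This holds for every $\sigma$. So, for $r\ge0$, the ratio $w(v-r)/w(v)$ does not depend on $v$. It follows that $w(v)=Ce^{kv}$, and $k>0$ by (7). Thus $d$ is a positive multiple of $d_{0,k}$. ∎

*Proof of Corollary 4.3.* For a disparity, $d$ is homogeneous of degree one, so $e^{-v}\Phi(u,v)$ does not depend on $v$. In (6), this forces $k=1$ or $w(v)=Ce^v$. For a Bregman divergence, $\psi(s,t)$ is affine in $s$, which forces case (I) with $A=1$. The converses follow from Theorem 3.1. ∎

### A.6. Proof of Theorem 5.1

By (4), a best fit maximizes

$$\Gamma(\theta)=\int_{\{g>0\}}\sqrt{gf_\theta}\;\omega(g/f_\theta).$$

Let $\bar\omega=\sup\omega<\infty$. We construct a product density for which $\Gamma$ is nearly proportional to the same criterion for a strongly dependent density.

Fix a positive integer $K$, and put $a=(2K+1)^{-1/2}$. Consider the cells $J_j=[(j-\frac12)a,(j+\frac12)a)$ for $j=-K,\dots,K+1$. For $T\ge a^{-2}$, let

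$$\gamma=\Big(a\sum_jT^{j/2}\Big)^{-1},\qquad\delta_j=\gamma T^{-j/2}\le a^{-1}T^{-1/2}\le1 .$$

Divide each $J_j$ into $n$ equal intervals. Let $g_1=T^j$ on the first fraction $\delta_j$ of each of them, and let $g_1=0$ elsewhere. Then $\int g_1=a\sum\delta_jT^j=1$. Put $g(x,y)=g_1(x)g_1(y)$.

By (F) and the Cauchy–Schwarz inequality, the integral of $\sqrt{f_\theta}$ over any bounded set tends to zero as $\theta$ leaves compact sets. So the positive continuous function $\Gamma$ attains its maximum.

Letting first $n\to\infty$ and then $T\to\infty$, we have

$$\gamma^{-2}\Gamma(\theta)\ \to\ \sum_{i,j}\int_{J_i\times J_j}\sqrt{f_\theta}\;\omega(T^{i+j}/f_\theta)\ \to\ \Gamma_\infty(\theta)=\int_{\mathcal R}\sqrt{f_\theta}\;\omega(1/f_\theta),$$

where $\mathcal R=\bigcup_{|j|\le K}J_j\times J_{-j}$ has area one. Both limits are uniform on compact subsets of $\Theta$: the first by equicontinuity of the integrands, and the second because $\omega$ vanishes at $0$ and $\infty$. They are therefore uniform on all of $\Theta$. Indeed, in each limit the quantities are bounded by a fixed multiple of the integral of $\sqrt{f_\theta}$ over a bounded square.

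Let $f_{\theta^*}$ be the density under which $x+y$ and $x-y$ are independent centred normal variables with standard deviations $a$ and $1/a$. On $\mathcal R$ we have $|x+y|\le a$ and $|x-y|\le1/a$, so $1/(e\pi)\le f_{\theta^*}\le1/\pi$. Hence $\Gamma_\infty(\theta^*)\ge c_*$, where $c_*>0$ does not depend on $K$.

Now let $f_\theta$ have correlation $|\rho|\le\rho_0$. Since $\Sigma\preceq2\operatorname{diag}\Sigma$, we have

$$f_\theta(x,y)\le2(1-\rho_0^2)^{-1/2}\,\tilde f_1(x)\tilde f_2(y),$$

where $\tilde f_1,\tilde f_2$ are the marginals with doubled variances. Let $p_j$ and $q_j$ be their masses on $J_j$. Two applications of the Cauchy–Schwarz inequality give

$$\Gamma_\infty(\theta)\le\frac{\sqrt2\,\bar\omega}{(1-\rho_0^2)^{1/4}}\;a\sum_{|j|\le K}\sqrt{p_jq_{-j}}\le\frac{\sqrt2\,\bar\omega\,a}{(1-\rho_0^2)^{1/4}} .$$

Choose $K$ so that the last bound is less than $c_*/3$. Then choose $T$ and $n$ so that $|\gamma^{-2}\Gamma-\Gamma_\infty|<c_*/3$ on $\Theta$. Every $\theta$ with $|\rho|\le\rho_0$ now has $\Gamma(\theta)<\Gamma(\theta^*)$, which proves the theorem. ∎

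## References

[1] Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. New York: Academic Press.

[2] Amari, S. (2009). α-divergence is unique, belonging to both *f*-divergence and Bregman divergence classes. *IEEE Trans. Inform. Theory* **55** 4925–4931.

[3] Basu, A., Harris, I.R., Hjort, N.L. and Jones, M.C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* **85** 549–559.

[4] Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.* **5** 445–463.

[5] Chen, P., Hung, H., Komori, O., Huang, S.-Y. and Eguchi, S. (2013). Robust independent component analysis via minimum γ-divergence estimation. *IEEE J. Sel. Top. Signal Process.* **7** 614–624.

[6] Cichocki, A., Cruces, S. and Amari, S. (2011). Generalized alpha-beta divergences and their application to robust nonnegative matrix factorization. *Entropy* **13** 134–170.

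[7] Cressie, N. and Read, T.R.C. (1984). Multinomial goodness-of-fit tests. *J. Roy. Statist. Soc. Ser. B* **46** 440–464.

[8] Csiszár, I. (1991). Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Ann. Statist.* **19** 2032–2066.

[9] Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*. New York: Wiley.

[10] Ghosh, A., Harris, I.R., Maji, A., Basu, A. and Pardo, L. (2017). A generalized divergence for statistical inference. *Bernoulli* **23** 2746–2783.

[11] Kanamori, T. and Fujisawa, H. (2014). Affine invariant divergences associated with proper composite scoring rules and their applications. *Bernoulli* **20** 2278–2304.

[12] Lindsay, B.G. (1994). Efficiency versus robustness: The case for minimum Hellinger distance and related methods. *Ann. Statist.* **22** 1081–1114.

[13] Margossian, C.C., Rankin, I.E. and Saul, L.K. (2025). Generalized guarantees for variational inference in the presence of even and elliptical symmetry. Preprint. Available at arXiv:2511.01064.

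[14] Nordhausen, K. and Tyler, D.E. (2015). A cautionary note on robust covariance plug-in methods. *Biometrika* **102** 573–588.

[15] Oja, H., Sirkiä, S. and Eriksson, J. (2006). Scatter matrices and independent component analysis. *Austrian J. Statist.* **35** 175–189.

[16] Shore, J.E. and Johnson, R.W. (1980). Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. *IEEE Trans. Inform. Theory* **26** 26–37.

[17] Tamura, R.N. and Boos, D.D. (1986). Minimum Hellinger distance estimation for multivariate location and covariance. *J. Amer. Statist. Assoc.* **81** 223–229.

[18] Uffink, J. (1995). Can the maximum entropy principle be explained as a consistency requirement? *Stud. Hist. Philos. Modern Phys.* **26** 223–261.
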